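\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatorname*{argmin}}

\begin{document}

\title{\bfseries A DC algorithm for near-oracle Pareto selection in multi-sensor recovery with deterministic sensing matrices}
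\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the multiobjective least squares problem in which each objective is the misfit of one sensor with unknown noise level. We ask whether the data alone can select a Pareto solution as accurate as the one given by inverse-variance weights. The sensing matrices are deterministic, and we require only that each has at least three rows and that together they determine the signal in $\R^n$. The noise vectors are independent and rotation invariant, with a known upper bound. We propose a reweighting algorithm of difference-of-convex (DC) type whose cost is that of a polylogarithmic number of least squares factorizations. On an event of high probability, its mean square error in every direction is at most an absolute constant times the Gauss--Markov bound for known noise levels. In this bound, the levels are floored at a chosen resolution, and at most $n$ times a polylogarithmic number of measurements are omitted. None are omitted if the leverages are below an inverse polylogarithmic threshold. The computed weights also give error bounds for constrained and $\ell_1-\ell_2$ regularized recovery. Lower bounds show that omitting order $n$ measurements is unavoidable in general, and that the logarithmic loss of the algorithm for sensors with two rows has the optimal order.
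\end{abstract}

\noindent{\bfseries Keywords:} DC programming, leverage, multiobjective optimization, multi-sensor recovery, unknown noise levels.

\noindent{\bfseries Mathematics Subject Classification (MSC 2020):} 90C26, 90C29, 62J05, 65K05.

\section{Introduction}

A multiobjective problem usually has many Pareto solutions, and every algorithm makes a choice among them. Weighted sums leave this choice to the user. Descent methods \cite{FS,TFY} avoid prescribed weights by improving all objectives at once, so that the choice is made by the starting point and the dynamics.

Tuyen, Dao, and Nghi \cite{TDN} extend the latter approach to constrained problems of difference-of-convex (DC) type and prove stationarity of cluster points. They apply it to recovering a signal from sensors that differ in noise level and in sensing characteristics, with one objective per sensor. In this application the Pareto solutions are not equally good, since there is a true signal. Stationarity does not separate the accurate solutions from the others (Example~\ref{ex:hull}). This raises a question: \emph{can a method without prescribed weights be as accurate as an oracle that knows the right ones, whatever the sensing matrices?}

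For special sensing matrices, the question has a long history. Neyman and Scott \cite{NS} treat a common mean, and the role of three observations per variance already appears there. Regression with estimated weights is analyzed in \cite{FR,CC,ChS}, asymptotically and in fixed dimension. Finite-sample results are known when every sensor observes the whole signal. In that case the oracle rate, with the best sensor omitted, is attained up to a constant when the dimension is at least logarithmic in the number of sensors \cite{CDKL}, and up to logarithmic factors from dimension two on \cite{CV}. For regression with one observation per noise level, see \cite{CoS}. In the related model where a fraction $a$ of the scalar observations is reliable, order $n/a^2$ observations suffice for well-spread designs \cite{DNS}, and there is evidence that efficient algorithms cannot avoid the factor $1/a^2$ \cite{DGKLP}. Efficient optimal estimation under heterogeneous noise is listed as largely open in \cite{Mal}. We know of no finite-sample guarantee of oracle type that allows general sensing matrices, in which different sensors see different parts of the signal.

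In this paper, we prove such a guarantee. Let sensor $i$ return $b_i=A_ix^\dagger+\varepsilon_i\in\R^{p_i}$, where $x^\dagger\in\R^n$, $p_i\ge3$, and the deterministic matrices $A_i$ have no common nonzero null vector. Let the noise vectors have independent uniform directions and unknown levels $\sigma_i=\|\varepsilon_i\|/\sqrt{p_i}\le1$. Given a resolution $1/\kappa$ and a failure probability $\delta$, our algorithm returns a Pareto solution $\hat x$ such that, for an event $\Omega$ of probability at least $1-\delta$,
\begin{align}\label{eq:intro}
\E\big[\one_\Omega(\hat x-x^\dagger)(\hat x-x^\dagger)^\top\big]\preceq C\bar M^{-1},
\qquad
\bar M\succeq\frac16\sum_{i\notin J}\frac{A_i^\top A_i}{\sigma_i^2+1/\kappa}.
\end{align}
Here $C$ is an absolute constant, and the sensors in $J$ hold at most $6\Lambda n$ measurements, where
\[
\Lambda=O\Big(\log(e\kappa)\,\log\frac{P\log(e\kappa)}{\delta}\Big),\qquad P=\sum_ip_i.
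\]
One can take $J=\varnothing$ if, under the oracle weights, the rows of each sensor have average leverage at most $1/(6\Lambda)$. No condition number appears. Since \eqref{eq:intro} is a matrix inequality, the same point $\hat x$ serves all linear functionals and all quadratic losses. The algorithm also computes $\bar M$ up to a factor of two, and so reports its own accuracy. We further obtain error bounds for the constrained and $\ell_1-\ell_2$ regularized models of \cite{TDN}. All our results require the sensors to determine the signal jointly, so they do not cover problems with fewer measurements than unknowns.

The main difficulty is that a noise level can be read from a residual only if the current error is small as seen by that sensor. This must hold for all sensors at all iterations, although the weights depend on the noise. Deducing it from a norm bound on the error requires leverages of order $1/n$, hence order $n^2$ measurements. We show instead that each iterate is an odd Lipschitz function of the noise directions, with a dimension-free constant. Concentration of measure then controls each direction separately.

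Several ingredients come from earlier work. Our scalarization contains a log-determinant, as does the restricted likelihood \cite{PT}. The equation for the weights and its fixed-point solution are modeled on Lewis weights \cite{CP} and on the weight function of \cite{LS}. The observation that few rows need to be downweighted to make all leverages small is from \cite{CLM}. A decreasing smoothing parameter is standard in reweighted least squares \cite{DDFG}, and functional inequalities are used for coordinates of convex M-estimators in \cite{LBE}.

Section~\ref{s:prelim} collects the probabilistic tools. Section~\ref{s:weights} defines the weights and compares them with those of the oracle. The algorithm and the main theorem are given in Section~\ref{s:algo}. Section~\ref{s:sparse} treats constraints and sparsity, Section~\ref{s:lower} contains the lower bounds, and Section~\ref{s:conclu} states some open questions.

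\section{Preliminaries}\label{s:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $\|h\|_Q:=\langle h,Qh\rangle^{1/2}$. Inequalities, powers, exponentials, and logarithms of vectors are taken componentwise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $I:=\{1,\dots,m\}$ and let $p_i\ge2$, $i\in I$, be integers. Set $p:=\min_ip_i$ and $P:=\sum_ip_i$. Let $\mathbb S\subseteq\R^P$ be the product of the spheres $\{\xi_i\in\R^{p_i}\mid\|\xi_i\|^2=p_i\}$, with the Euclidean distance, and let $\xi=(\xi_i)_{i\in I}$ be uniformly distributed on $\mathbb S$.

Each sphere satisfies the logarithmic Sobolev inequality with constant $p_i/(p_i-1)\le2$. Tensorization and the Herbst argument give the following estimate.

\begin{lemma}[{See \cite[Sections 5.2, 5.4, and 5.7]{BGL}}]\label{l:lsi}
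If $f\colon\mathbb S\to\R$ is $L$-Lipschitz, then $\E e^{f(\xi)-\E f(\xi)}\le e^{L^2}$.
\end{lemma}

\begin{lemma}[{See \cite[Theorem 3.6]{Tropp}}]\label{l:tropp}
Let $X_i$ be independent random symmetric $n\times n$ matrices with $\E e^{X_i}\preceq\Id+Y_i$, where the $Y_i\succeq0$ are deterministic. Then, for all $a\in\R$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge a\Big)\le n\exp\Big(\lambda_{\max}\Big(\sum_iY_i\Big)-a\Big).
\]
\end{lemma}

We need two consequences of these facts.

\begin{lemma}[Odd Lipschitz maps]\label{l:odd}
Let $\Omega=-\Omega$ be a closed subset of $\mathbb S$ and let $Z\colon\Omega\to\R^n$ be odd and $L$-Lipschitz, with $L>0$. Then, for every nonzero matrix $B$ with $n$ columns,
\[
\E\Big[\one_\Omega\exp\frac{\|BZ\|^2}{8L^2\|B\|_F^2}\Big]\le2.
\]
\end{lemma}
\begin{proof}
By Kirszbraun's theorem, $Z$ has an $L$-Lipschitz extension to $\R^P$. The odd part of this extension is again an $L$-Lipschitz extension, which we still call $Z$. Let $a$ be a unit vector and $X:=\langle a,Z(\xi)\rangle$. Then $\E X=0$, so Lemma~\ref{l:lsi} gives $\E e^{sX}\le e^{s^2L^2}$ for all $s\in\R$. With an independent standard Gaussian variable $g$,
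\[
\E e^{X^2/(8L^2)}=\E e^{gX/(2L)}\le\E e^{g^2/4}=\sqrt2.
\]
Since $\|BZ\|^2/\|B\|_F^2$ is a convex combination of such variables $X^2$, the claim follows by convexity.
\end{proof}

\begin{lemma}\label{l:rankone}
Let $B_i\in\R^{n\times p_i}$ satisfy $\|B_i\|_F^2\le R$ and $\sum_iB_iB_i^\top\preceq\rho\Id$, where $R>0$ and $\rho\le1/2$. Then, for $\eta\in(0,1]$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_iB_i\xi_i\xi_i^\top B_i^\top\Big)>\rho+\eta\Big)\le ne^{-\eta^2/(8R)}.
\]
\end{lemma}
\begin{proof}
A standard Gaussian vector in $\R^{p_i}$ is the product of $\xi_i$ and an independent scalar with second moment one. Hence, for $j\ge1$,
\[
\E\langle a,\xi_i\rangle^{2j}\le(2j-1)!!\,\|a\|^{2j}\le2^{j-1}j!\,\|a\|^{2j}.
\]
Put $z_i:=B_i\xi_i$. Expanding $\|z_i\|^{2j-2}$ in coordinates and applying H\"older's inequality to each term, we get
$\E[\|z_i\|^{2j-2}\langle a,z_i\rangle^2]\le j!\,(2R)^{j-1}\|B_i^\top a\|^2$.
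With $s:=\eta/(4R)$, the exponential series yields
\[
\E e^{sz_iz_i^\top}\preceq\Id+\frac{s}{1-2sR}B_iB_i^\top\preceq\Id+s(1+\eta)B_iB_i^\top.
\]
By Lemma~\ref{l:tropp}, the probability is at most $n\exp(s(1+\eta)\rho-s(\rho+\eta))\le ne^{-s\eta/2}$.
\end{proof}

\section{Implicit weights}\label{s:weights}

In this section, we construct a scalarization of the problem
\begin{align}\label{eq:MP}
\min_{x\in\R^n}F(x),\qquad F_i(x):=\frac1{p_i}\|A_ix-b_i\|^2,\quad i\in I.\tag{MP}
\end{align}
Unless stated otherwise, the matrices $A_i\in\R^{p_i\times n}$ are deterministic, $\bigcap_i\ker A_i=\{0\}$, and
\begin{align}\label{eq:model}
b_i=A_ix^\dagger+\varepsilon_i,\qquad\varepsilon_i=\sigma_i\xi_i,\qquad\sigma_i\in[0,1],
\end{align}
where $x^\dagger$ and $\sigma=(\sigma_i)_{i\in I}$ are deterministic and unknown. The bound $\sigma_i\le1$ means that a known upper bound on the noise is taken as the unit. Independent rotation-invariant noise vectors that respect this bound reduce to \eqref{eq:model} by conditioning on their norms.

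For $u\in\R^m_{++}$, define
\[
M(u):=\sum_{i\in I}\frac{A_i^\top A_i}{u_i},\qquad
x(u):=M(u)^{-1}\sum_{i\in I}\frac{A_i^\top b_i}{u_i},\qquad
\ell_i(u):=\frac1{p_i}\tr\big(A_iM(u)^{-1}A_i^\top\big).
\]
The point $x(u)$ minimizes $\sum_ip_iF_i/u_i$, so it is a Pareto solution of \eqref{eq:MP}. If all $\sigma_i>0$, the Gauss--Markov theorem shows that the best prescribed choice is $u=\sigma^2$, with error covariance $M(\sigma^2)^{-1}$. The number $\ell_i(u)/u_i\in[0,1]$ is the average \emph{leverage} of the rows of sensor $i$. The map $\ell$ is order preserving and positively homogeneous of degree one, and
\begin{align}\label{eq:trace}
\sum_{i\in I}\frac{p_i\ell_i(u)}{u_i}=n.
\end{align}

\begin{example}\label{ex:hull}
Let $A_i=\Id$ for all $i$. The Pareto set is the convex hull of the $b_i$. By strict convexity, a method that never increases any objective cannot move from a point of this set. Suppose that $m\ge2$, $\sigma_1=1$, and all other sensors are exact. Then the minimax solution is $(b_1+x^\dagger)/2$. Simultaneous descent from this point keeps the error $\sqrt n/2$, however many exact sensors there are.
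\end{example}

Fix $\kappa\ge1$ and $\Lambda\ge1$, and set $\alpha:=1/\log(e\kappa)\in(0,1]$. For $q\in\R^m_{++}$, consider the equation
\begin{align}\label{eq:U}
u^{1+\alpha}=q+\Lambda\ell(u),\qquad u\in\R^m_{++}.
\end{align}
The last term prevents a sensor from being credited with more precision than the network can verify. The exponent $\alpha$ makes the solution stable.

\begin{lemma}\label{l:U}
The following hold:
\begin{enumerate}
\item\label{U1} The map $T_q(u):=(q+\Lambda\ell(u))^{1/(1+\alpha)}$ is a contraction with factor $1/(1+\alpha)$ for the distance $\|\log u-\log u'\|_\infty$. Hence \eqref{eq:U} has a unique solution $U(q)$.
\item\label{U2} Let $v\in\R^m_{++}$. If $v^{1+\alpha}\ge q+\Lambda\ell(v)$, then $v\ge U(q)$, and the same holds with both inequalities reversed. Moreover, $U$ is order preserving and $U(\theta q)\le\theta U(q)$ for $\theta\ge1$.
\item\label{U3} The map $\log U$ is continuously differentiable. With $u:=U(q)$, its derivative $\dot y$ at $q$ in a direction $\dot q$ satisfies
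\[
\sum_{i\in I}\frac{p_i(q_i+\alpha u_i^{1+\alpha})}{u_i}\,\dot y_i^2\le\sum_{i\in I}\frac{p_i\dot q_i\dot y_i}{u_i}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{U1}: If $u\le\theta u'$ with $\theta\ge1$, then $T_q(u)\le\theta^{1/(1+\alpha)}T_q(u')$. This is the contraction property, and Banach's theorem applies.

\ref{U2}: If $T_q(v)\le v$, then the iterates of $T_q$ from $v$ decrease to $U(q)$. The reverse case is symmetric. For the last two claims, apply this with $v=U(q')$, where $q'\ge q$, and with $v=\theta U(q)$ and $\theta q$ in place of $q$.

\ref{U3}: Define
\begin{align}\label{eq:G}
G(q,y):=\sum_{i\in I}p_i\Big(\frac{e^{\alpha y_i}}{\alpha}+q_ie^{-y_i}\Big)+\Lambda\log\det M(e^y).
\end{align}
With $u=e^y$, we have $\partial G/\partial y_i=p_i(u_i^{1+\alpha}-q_i-\Lambda\ell_i(u))/u_i$, so \eqref{eq:U} means that $\nabla_yG=0$. By the Cauchy--Binet formula, $\det M(e^y)$ is a nonnegative combination of exponentials of linear forms. Its logarithm is therefore convex, and
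\[
\nabla_y^2G\succeq\operatorname{diag}\big(p_i(q_i+\alpha u_i^{1+\alpha})/u_i\big)\succ0.
\]
The implicit function theorem gives $\nabla_y^2G\,\dot y=(p_i\dot q_i/u_i)_{i\in I}$. We conclude by taking the inner product with $\dot y$.
\end{proof}

Our scalarization is $\Phi(q):=\min_yG(q,y)$. It is concave, being an infimum of affine functions, and $\nabla\Phi(q)=(p_i/U_i(q))_{i\in I}$. The accuracy of the algorithm will be expressed through the deterministic quantities
\[
\bar q:=\sigma^2+\kappa^{-1}\one,\qquad\bar u:=U(\bar q),\qquad\bar M:=M(\bar u).
\]
We now compare $\bar M$ with the oracle matrix $M(\bar q)$.

\begin{theorem}[Comparison with the oracle]\label{t:oracle}
We have $\bar M\preceq2M(\bar q)$, and the following hold:
\begin{enumerate}
\item\label{O1} There is $J\subseteq I$ with $\sum_{i\in J}p_i\le6\Lambda n$ and $\bar M\succeq\frac16\sum_{i\notin J}A_i^\top A_i/\bar q_i$.
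\item\label{O2} If $v\ge\bar q$ and $6\Lambda\ell(v)\le v$, then $\bar M\succeq\frac16M(v)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\bar u^{1+\alpha}\ge\bar q$ and $1/\kappa\le\bar q_i\le2$, we have $\bar u\ge\bar q/2$ and $\bar u_i^\alpha\ge\kappa^{-\alpha}\ge1/3$. The first inequality gives $\bar M\preceq2M(\bar q)$. The second gives $\bar u\le3(\bar q+\Lambda\ell(\bar u))$.

\ref{O1}: Let $J:=\{i\mid\Lambda\ell_i(\bar u)>\bar q_i\}$. For $i\notin J$, we have $\bar u_i\le6\bar q_i$. For $i\in J$, we have $p_i\le6\Lambda p_i\ell_i(\bar u)/\bar u_i$, and we sum using \eqref{eq:trace}.

\ref{O2}: As $v_i\ge1/\kappa$, we have $(6v)^{1+\alpha}\ge2v\ge\bar q+\Lambda\ell(6v)$. Lemma~\ref{l:U}\ref{U2} yields $\bar u\le6v$.
\end{proof}

\begin{example}[Unreliable sensors]
Let $I_0\subseteq I$ be such that $M_0:=\sum_{i\in I_0}A_i^\top A_i$ is invertible and $6\Lambda\tr(A_iM_0^{-1}A_i^\top)\le p_i$ for $i\in I_0$. Take $v_i=\nu:=\max_{j\in I_0}\bar q_j$ for $i\in I_0$, and take $v_i$ large otherwise. Then \ref{O2} gives $\bar M\succeq M_0/(6\nu)$. Thus $\bar M$ retains the information of every such subnetwork, regardless of the number and the matrices of the remaining sensors.
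\end{example}

\section{Proposed algorithm}\label{s:algo}

In this section, we show that the accuracy described by $\bar M$ is attained without knowing $\sigma$. Set
\[
\gamma:=1-\frac{2}{p(1+\alpha)},\qquad
t_k:=\max\Big\{\Big(1-\frac\gamma2\Big)^k,\frac1\kappa\Big\},\qquad
K:=\Big\lceil\frac2\gamma\log\kappa\Big\rceil.
\]
Then $\alpha/2\le\gamma<1$, and $\gamma\ge1/3$ if $p\ge3$. Also, $t_k=1/\kappa$ for $k\ge K$. Given a tolerance $\tau\ge0$, we write $u\approx v$ if $\|\log u-\log v\|_\infty\le\tau$. Approximations are chosen by any measurable rule.

\begin{algorithm}\label{algo}\leavevmode
\begin{description}
\item[$\triangleright$ Step 1.] Choose a deterministic $u^0\approx U(\one)$. Set $x^0:=x(u^0)$ and $k:=0$.
\item[$\triangleright$ Step 2.] Find $u^{k+1}\approx U(F(x^k)+t_k\one)$ and set
\[
x^{k+1}:=x(u^{k+1})=\argmin_{x\in\R^n}\sum_{i\in I}\frac{p_i}{u_i^{k+1}}F_i(x).
\]
\item[$\triangleright$ Step 3.] Increase $k$ by one and return to Step 2. One may stop as soon as $k>K$.
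\end{description}
\end{algorithm}

\begin{remark}
Every iterate is a Pareto solution of \eqref{eq:MP}. For $\tau=0$, Step~2 is one step of the DC algorithm \cite{TA} for minimizing the concave function $\Phi$ over the convex set $F(\R^n)+t_k\one+\R^m_+$. In contrast to \cite[Algorithm~1]{TDN}, individual objectives may increase. Example~\ref{ex:hull} explains why we allow this.
\end{remark}

The following is our main result.

\begin{theorem}[Accuracy in every direction]\label{t:main}
There are absolute constants $C_0,C_1$ with the following property. Consider model \eqref{eq:model} with $p\ge2$ and $\bigcap_i\ker A_i=\{0\}$. Let $\delta\in(0,1)$ and run Algorithm~\ref{algo} with
\begin{align}\label{eq:Lambda}
\Lambda\ge\frac{C_0}{\alpha\gamma^4}\log\frac{P}{\alpha\delta},\qquad0\le\tau\le\frac1{\Lambda P}.
\end{align}
Then there is an event $\Omega$ with $\PP(\Omega)\ge1-\delta$ such that the following hold:
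\begin{enumerate}
\item\label{M1} On $\Omega$, for all $k>K$, we have $\bar u/2\le u^k\le2\bar u$, and hence $\bar M/2\preceq M(u^k)\preceq2\bar M$.
\item\label{M2} Let $k>K$ and let $Z$ be either $\bar M^{1/2}(x^k-x^\dagger)$ or $\bar M^{-1/2}\sum_iA_i^\top\varepsilon_i/u_i^k$. For every nonzero matrix $B$ with $n$ columns,
\[
\E\Big[\one_\Omega\exp\frac{\gamma^2\|BZ\|^2}{C_1\|B\|_F^2}\Big]\le2.
\]
In particular, $\E[\one_\Omega(x^k-x^\dagger)(x^k-x^\dagger)^\top]\preceq2C_1\gamma^{-2}\bar M^{-1}$.
\item\label{M3} If $\tau=0$, then on $\Omega$ the whole sequence $(x^k)$ converges linearly to a Pareto solution of \eqref{eq:MP} that is a stationary point of $\Phi(F(\cdot)+\kappa^{-1}\one)$.
\end{enumerate}
\end{theorem}

For $p\ge3$, Theorems~\ref{t:oracle} and \ref{t:main} give \eqref{eq:intro}. To prove Theorem~\ref{t:main}, we first study one step at a fixed level $t\in[1/\kappa,1]$. Put
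\[
\hat q:=\sigma^2+t\one,\quad\hat u:=U(\hat q),\quad\hat M:=M(\hat u),\quad|h|:=\|h\|_{\hat M},\quad
d_i:=\frac{p_i(\hat q_i+\alpha\hat u_i^{1+\alpha})}{\hat u_i},
\]
and $\|y\|_d^2:=\sum_id_iy_i^2$. From \eqref{eq:U} and $\sigma_i\le1$, we obtain
\begin{align}\label{eq:basic}
\sigma_i^2\le\hat u_i,\qquad(1+\alpha)p_i\sigma_i^2\le d_i\hat u_i,\qquad
\|A_i\hat M^{-1/2}\|_F^2=p_i\ell_i(\hat u)\le\frac{p_i\hat u_i^{1+\alpha}}{\Lambda}.
\end{align}
Using $\hat q\le2\hat u$, \eqref{eq:trace}, and $n\le P$, we also have
\begin{align}\label{eq:D}
\sum_id_i\le2\sum_i\frac{p_i(\hat q_i+\Lambda\ell_i(\hat u))}{\hat u_i}\le4P+2\Lambda n\le D^2,\qquad D:=\sqrt{6\Lambda P}.
\end{align}
Let $\eta:=c_0\gamma$, where the absolute constant $c_0\le1/32$ is fixed in Lemma~\ref{l:step}. Define
\begin{align*}
\cB&:=\big\{h\in\R^n\mid\|A_ih\|^2\le\eta^2\alpha p_i\hat u_i^{1+\alpha}\ \text{for all }i\in I\big\},\\
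\cG&:=\Big\{\xi\in\mathbb S\;\Big|\;\sum_i\frac{\langle\sigma_i\xi_i,A_iz\rangle^2}{d_i\hat u_i^2}\le\Big(\frac{1-\gamma}2+\eta\Big)|z|^2\ \text{for all }z\in\R^n\Big\}.
\end{align*}
Both sets are compact and symmetric, and $\cB$ is a convex neighborhood of zero. By \eqref{eq:basic}, the matrices $B_i:=\sigma_i\hat M^{-1/2}A_i^\top/(\hat u_i\sqrt{d_i})$ satisfy the assumptions of Lemma~\ref{l:rankone} with $\rho=1/(p(1+\alpha))=(1-\gamma)/2$ and $R=1/(\alpha\Lambda)$. Hence
\begin{align}\label{eq:PG}
\PP(\xi\notin\cG)\le ne^{-\eta^2\alpha\Lambda/8}.
\end{align}

For $\xi\in\mathbb S$, $h\in\cB$, and $\zeta\in\R^m$ with $\|\ze\|_\infty\le\eta$, set
\begin{align}\label{eq:uq}
q_i:=\frac1{p_i}\|\sigma_i\xi_i-A_ih\|^2+t,\qquad\log u:=\log U(q)+\zeta,
\end{align}
and define
\[
\Gamma(\xi,h,\zeta):=\argmin_{g\in\cB}\sum_i\frac{\|\sigma_i\xi_i-A_ig\|^2}{u_i},\qquad
\Theta(\xi,h,\zeta):=\hat M^{-1/2}\sum_i\frac{\sigma_iA_i^\top\xi_i}{u_i}.
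\]
Both maps are odd in $(\xi,h)$. The map $\Gamma$ is Step~2 written in terms of the error $h=x-x^\dagger$, with an artificial constraint $g\in\cB$ that will turn out to be inactive.

\begin{lemma}[One-step estimate]\label{l:step}
If $c_0$ is small enough, then the following hold:
\begin{enumerate}
\item\label{S1} The vector $u$ in \eqref{eq:uq} satisfies $\|\log u-\log\hat u\|_\infty\le9\eta$.
\item\label{S2} For all $\xi,\xi'\in\cG$, $h,h'\in\cB$, and $\|\zeta\|_\infty\le\eta$,
\begin{align*}
|\Gamma(\xi',h',\zeta)-\Gamma(\xi,h,0)|&\le\Big(1-\frac\gamma2\Big)|h'-h|+C\|\xi'-\xi\|+CD\|\zeta\|_\infty,\\
\|\Theta(\xi',h',\zeta)-\Theta(\xi,h,0)\|&\le C|h'-h|+C\|\xi'-\xi\|+CD\|\zeta\|_\infty.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $c_0$.

\ref{S1}: Since $\|\xi_i\|^2=p_i$ and $h\in\cB$,
\begin{align}\label{eq:Q}
|q_i-\hat q_i|\le2\eta\sigma_i\sqrt{\alpha\hat u_i^{1+\alpha}}+\eta^2\alpha\hat u_i^{1+\alpha}\le\eta\hat q_i+2\eta\alpha\hat u_i^{1+\alpha}.
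\end{align}
Let $\mathcal Q$ be the convex set of all $q\in\R^m_{++}$ for which each $|q_i-\hat q_i|$ is at most the right-hand side of \eqref{eq:Q}. Let $q\in\mathcal Q$. For $\theta:=e^{8\eta}$, we have
\[
q+\Lambda\ell(\theta\hat u)\le\theta(1+2\eta\alpha)\hat u^{1+\alpha}\le(\theta\hat u)^{1+\alpha}.
\]
For $\theta:=e^{-8\eta}\in[1/2,1-\eta]$, we have
\[
q+\Lambda\ell(\theta\hat u)\ge(\theta-2\eta\alpha)\hat u^{1+\alpha}\ge\theta(1-4\eta\alpha)\hat u^{1+\alpha}\ge(\theta\hat u)^{1+\alpha}.
\]
By Lemma~\ref{l:U}\ref{U2}, $\|\log U(q)-\log\hat u\|_\infty\le8\eta$ for all $q\in\mathcal Q$. This proves \ref{S1}.

\ref{S2}: Let $q,u$ correspond to $(\xi,h,0)$ and let $q',u'$ correspond to $(\xi',h',\zeta)$. Write $\varepsilon_i=\sigma_i\xi_i$, $\varepsilon_i'=\sigma_i\xi_i'$, and $\beta:=\sqrt{(1-\gamma)/2+\eta}+\eta$. Every $g\in\cB$ satisfies $\|A_ig\|^2\le\eta^2d_i\hat u_i$. By the definition of $\cG$ and the triangle inequality,
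\begin{align}\label{eq:beta}
\forall g\in\cB,\ \forall z\in\R^n,\qquad\Big(\sum_i\frac{\langle\varepsilon_i-A_ig,A_iz\rangle^2}{d_i\hat u_i^2}\Big)^{1/2}\le\beta|z|,
\end{align}
and the same holds with $\varepsilon'$ in place of $\varepsilon$.

We first bound the change in the weights. At each point $\tilde q\in\mathcal Q$, the proof of \ref{S1} shows that
\[
\tilde q+\alpha U(\tilde q)^{1+\alpha}\ge(1-\eta)\hat q+(e^{-16\eta}-2\eta)\alpha\hat u^{1+\alpha}\ge(1-18\eta)(\hat q+\alpha\hat u^{1+\alpha}).
\]
Thus Lemma~\ref{l:U}\ref{U3} and the Cauchy--Schwarz inequality give
$\|\dot y\|_d^2\le(1+C\eta)\sum_ip_i^2\dot q_i^2/(d_i\hat u_i^2)$
on $\mathcal Q$. Integrating along the segment from $q$ to $q'$, we get
\[
\|\log U(q')-\log U(q)\|_d\le(1+C\eta)\Big(\sum_i\frac{p_i^2(q_i'-q_i)^2}{d_i\hat u_i^2}\Big)^{1/2}.
\]
With $r_i:=\varepsilon_i-A_ih$ and $r_i':=\varepsilon_i'-A_ih'$, we have
\[
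p_i(q_i'-q_i)=\langle r_i+r_i',\varepsilon_i'-\varepsilon_i\rangle-\langle r_i+r_i',A_i(h'-h)\rangle.
\]
For the first term, we use $\|r_i+r_i'\|\le4\sqrt{d_i\hat u_i}$ and $\sigma_i^2\le\hat u_i$. For the second, we apply \eqref{eq:beta} to $r$ and to $r'$. Together with \eqref{eq:D}, this yields
\begin{align}\label{eq:y}
\|\log u'-\log u\|_d\le(1+C\eta)\big(2\beta|h'-h|+4\|\xi'-\xi\|\big)+D\|\zeta\|_\infty.
\end{align}

Next, for $g\in\cB$ and $z\in\R^n$, put
\begin{align*}
E(g,z)&:=\sum_i\Big\langle\frac{\varepsilon_i'-A_ig}{u_i'}-\frac{\varepsilon_i-A_ig}{u_i},A_iz\Big\rangle\\
&\phantom{:}=\sum_i\frac{\langle\varepsilon_i'-\varepsilon_i,A_iz\rangle}{u_i'}+\sum_i\Big(\frac1{u_i'}-\frac1{u_i}\Big)\langle\varepsilon_i-A_ig,A_iz\rangle.
\end{align*}
By \ref{S1}, $|1/u_i'-1/u_i|\le e^{9\eta}|\log u_i'-\log u_i|/\hat u_i$. The Cauchy--Schwarz inequality, \eqref{eq:basic}, and \eqref{eq:beta} then give
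\begin{align}\label{eq:E}
E(g,z)\le e^{9\eta}\big(\|\xi'-\xi\|+\beta\|\log u'-\log u\|_d\big)|z|.
\end{align}
Taking $g=0$, maximizing over $|z|\le1$, and using \eqref{eq:y} proves the estimate for $\Theta$.

Finally, let $g:=\Gamma(\xi,h,0)$, $g':=\Gamma(\xi',h',\zeta)$, and $z:=g'-g$. The optimality conditions over the convex set $\cB$ imply that
\[
\sum_i\frac{\langle\varepsilon_i-A_ig,A_iz\rangle}{u_i}\le0\le\sum_i\frac{\langle\varepsilon_i'-A_ig',A_iz\rangle}{u_i'}.
\]
Consequently, $e^{-9\eta}|z|^2\le\sum_i\|A_iz\|^2/u_i'\le E(g,z)$. By \eqref{eq:y} and \eqref{eq:E},
\[
|z|\le2\beta^2(1+C\eta)|h'-h|+C\|\xi'-\xi\|+CD\|\zeta\|_\infty.
\]
Since $2\beta^2\le1-\gamma+8\eta$, the first coefficient is at most $1-\gamma+Cc_0\gamma$. This is at most $1-\gamma/2$ for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We write $\hat u^k$, $\hat M_k$, $|\cdot|_k$, $\cB_k$, $\cG_k$, $\Gamma_k$, and $\Theta_k$ for the objects at level $t=t_k$. They are constant for $k\ge K$, with $\hat u^K=\bar u$. Lemma~\ref{l:U}\ref{U2} gives $(1-\gamma/2)\hat u^k\le\hat u^{k+1}\le\hat u^k$, so
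\begin{align}\label{eq:norms}
\cB_{k+1}\subseteq\cB_k,\qquad|h|_{k+1}\le(1-\gamma/2)^{-1/2}|h|_k.
\end{align}
For $C_0$ large, \eqref{eq:Lambda} ensures that $\tau\le\eta$ and $\eta^2\alpha\Lambda\ge16$. By \eqref{eq:basic}, we then have
\begin{align}\label{eq:ball}
|h|_k\le1\quad\Longrightarrow\quad h\in\tfrac14\cB_k.
\end{align}

\emph{An auxiliary sequence.} Let $h^0(\xi):=x^0-x^\dagger$, which is a linear function of $\xi$. We have $\one/2\le u^0\le2\hat u^0$. Hence, for all $\xi\in\R^P$,
\[
|h^0(\xi)|_0^2\le2\|h^0(\xi)\|_{M(u^0)}^2\le2\sum_i\frac{\sigma_i^2\|\xi_i\|^2}{u_i^0}\le4\|\xi\|^2.
\]
Set $N:=K+\lceil(2/\gamma)\log(2D)\rceil$ and $\Omega_{-1}:=\bigcap_{k\le K}\cG_k$. For $k=0,\dots,N$, define
\[
\Omega_k:=\{\xi\in\Omega_{k-1}\mid h^k(\xi)\in\tfrac14\cB_k\},\qquad
h^{k+1}(\xi):=\Gamma_k(\xi,h^k(\xi),0)\quad\text{for }\xi\in\Omega_k.
\]
For $k>N$, let $\Omega_k:=\Omega:=\Omega_N$ and continue the same recursion. This is possible because $\Gamma_K$ takes values in $\cB_K$.

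By induction, the sets $\Omega_k$ are closed and symmetric, and $h^k$ is odd and $L_k$-Lipschitz from $\Omega_{k-1}$ to $(\R^n,|\cdot|_k)$. Here $L_0=2$ and, by Lemma~\ref{l:step} and \eqref{eq:norms}, we may take $L_{k+1}=(1-\gamma/4)L_k+C$. Therefore
\begin{align}\label{eq:Lip}
L_k\le C/\gamma\quad\text{for all }k.
\end{align}

\emph{The probability of $\Omega$.} For each $i$ with $A_i\ne0$, apply Lemma~\ref{l:odd} on $\Omega_{k-1}$ to $Z=\hat M_k^{1/2}h^k$ and $B=A_i\hat M_k^{-1/2}$. By \eqref{eq:basic}, \eqref{eq:Lip}, Markov's inequality, and a union bound over $i$,
\[
\PP(\Omega_{k-1}\setminus\Omega_k)\le2m\exp(-c\gamma^2\eta^2\alpha\Lambda).
\]
Let $L:=\alpha\gamma^4\Lambda$. Since $\gamma\ge\alpha/2$, we have $N+1\le C\alpha^{-2}PL$. Combining with \eqref{eq:PG}, we obtain
\[
1-\PP(\Omega)\le3(N+1)Pe^{-cL}\le C(P/\alpha)^2Le^{-cL}\le\delta,
\]
provided that $C_0$ is large enough.

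\emph{Comparison with the algorithm.} Fix $\xi\in\Omega$. The map $\Gamma_K(\xi,\cdot,0)$ is a contraction of $\cB_K$ with factor $1-\gamma/2$, and $\cB_K$ has $|\cdot|_K$-diameter at most $2D$ by \eqref{eq:D}. The choice of $N$ gives $|h^k-h^N|_K\le1$ for all $k\ge N$. By \eqref{eq:ball}, it follows that $h^k\in\frac12\cB_k$ for all $k\ge0$.

Let $\tilde h^k:=x^k-x^\dagger$ and $\zeta^k:=\log u^{k+1}-\log U(F(x^k)+t_k\one)$. We claim that
\begin{align}\label{eq:shadow}
|\tilde h^k-h^k|_k\le1\quad\text{for all }k\ge0.
\end{align}
This holds for $k=0$. If it holds for $k$, then $\tilde h^k\in\frac34\cB_k$ by \eqref{eq:ball}, so $g:=\Gamma_k(\xi,\tilde h^k,\zeta^k)$ is defined. By Lemma~\ref{l:step}, \eqref{eq:norms}, and \eqref{eq:Lambda},
\[
|g-h^{k+1}|_{k+1}\le1-\frac\gamma4+CD\tau\le1-\frac\gamma4+\frac{C}{\sqrt{\Lambda P}}\le1.
\]
Thus $g\in\frac34\cB_{k+1}$, which lies in the interior of $\cB_k$. The constraint in the definition of $\Gamma_k$ is therefore inactive, and $g$ is the unconstrained minimizer $\tilde h^{k+1}$. This proves \eqref{eq:shadow}, and also that $\tilde h^k=h^k$ for all $k$ when $\tau=0$.

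\ref{M1}: Since $\tilde h^{k-1}\in\cB_K$ for $k>K$, this follows from Lemma~\ref{l:step}\ref{S1} and $e^{9\eta}\le2$.

\ref{M2}: The maps $\bar M^{1/2}h^k(\xi)$ and $\Theta_K(\xi,h^{k-1}(\xi),0)$ are odd and $(C/\gamma)$-Lipschitz on $\Omega$, by \eqref{eq:Lip} and Lemma~\ref{l:step}. By \eqref{eq:shadow} and the same lemma, they differ from the two choices of $Z$ by vectors of norm at most $C$. If $Z_0$ denotes the relevant map, then $\|BZ\|^2\le2\|BZ_0\|^2+C\|B\|_F^2$ on $\Omega$. The exponential bound follows from Lemma~\ref{l:odd} and Jensen's inequality, for $C_1$ large. Taking $B=a^\top\bar M^{-1/2}$ and using $s\le e^s$ gives the bound on the second moment.

\ref{M3}: For $k\ge K$, the errors are the iterates of a contraction, so $x^k$ converges linearly to some $\bar x$. By continuity, $\bar x=x(u)$ with $u=U(F(\bar x)+\kappa^{-1}\one)$. Hence $\bar x$ is a Pareto solution and $\sum_i(p_i/u_i)\nabla F_i(\bar x)=0$, which is the asserted stationarity.
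\end{proof}

\begin{remark}
\begin{enumerate}
\item \emph{(Cost)} Take $\tau=1/(\Lambda P)$ and compute the weights by iterating $T_q$, starting from $\one$ in Step~1 and from $u^k$ in Step~2. The test $\|\log T_q(u)-\log u\|_\infty\le\alpha\tau/2$ certifies that $u\approx U(q)$. On $\Omega$, consecutive weights differ by a bounded factor, so $O(\alpha^{-1}\log(\Lambda P))$ iterations suffice each time. Each costs one QR factorization of a $P\times n$ matrix. Hence $x^{K+1}$ is obtained with $O(Pn^2\gamma^{-1}\log^2(e\kappa)\log(\Lambda P))$ arithmetic operations.
\item \emph{(Arbitrary noise)} Suppose that the $A_i$ are independent and that the rows of each are i.i.d.\ centered Gaussian vectors, with a covariance that may depend on $i$ and may be singular. Then rotation invariance of the noise is not needed. Indeed, the law of $A_i$ is invariant under left rotations, and the algorithm is unchanged when $A_i$ and $b_i$ are rotated together. Theorem~\ref{t:main} thus holds for any fixed vectors with $\|\varepsilon_i\|^2\le p_i$, conditionally on the matrices $A_i^\top A_i$, whenever their sum is invertible.
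\end{enumerate}
\end{remark}

We now turn to Gaussian noise, for which the benchmark is given by the true variances.

\begin{corollary}\label{c:gauss}
Let $p\ge3$ and let \eqref{eq:Lambda} hold. Suppose that the $\varepsilon_i\sim\mathcal N(0,v_i\Id)$ are independent, and that the unknown variances satisfy
\[
\frac1\kappa\le v_i\le\frac1{2\log(2m/\delta)},\qquad\frac{\ell_i(v)}{v_i}\le\frac1{204\Lambda},\qquad i\in I.
\]
Then, for all $k>K$, all matrices $B$ with $n$ columns, and all $z>0$,
\[
\PP\Big(\|B(x^k-x^\dagger)\|^2>Cz\tr\big(BM(v)^{-1}B^\top\big)\Big)\le2e^{-z}+3\delta.
\]
\end{corollary}
\begin{proof}
Let $\sigma_i^2:=\|\varepsilon_i\|^2/p_i$. The Chernoff bound gives $\PP(\sigma_i^2>av_i)\le(2e^{-a/2})^{p_i/2}$. Hence all $\sigma_i\le1$ with probability at least $1-\delta$, and the indicator $\chi_i$ of $\{\sigma_i^2>16v_i\}$ has mean at most $e^{-3p_i}$.

Put $H_i:=M(v)^{-1/2}A_i^\top A_iM(v)^{-1/2}/v_i$. Then $\sum_iH_i=\Id$ and $0\preceq\Lambda H_i\preceq p_i\Id$. Therefore
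\[
\E e^{\Lambda\chi_iH_i}\preceq\Id+e^{-2p_i}\Lambda H_i\preceq\Id+\tfrac14\Lambda H_i.
\]
By Lemma~\ref{l:tropp}, $\sum_i\chi_iH_i\preceq\frac12\Id$ with probability at least $1-ne^{-\Lambda/4}\ge1-\delta$. In that case $v':=v+\sigma^2\ge\bar q$ satisfies $M(v')\succeq M(v)/34$, and so $6\Lambda\ell(v')\le204\Lambda\ell(v)\le v'$. Theorem~\ref{t:oracle}\ref{O2} gives $\bar M\succeq M(v)/204$. It remains to apply Theorem~\ref{t:main}\ref{M2} conditionally on $\sigma$, followed by Markov's inequality.
\end{proof}

\begin{example}[Networks of relative measurements]
Let the nodes of a connected graph have unknown positions in $\R^3$, one of which is fixed. Each edge $i$ measures the difference of its endpoints with Gaussian noise of unknown variance $v_i$, in the range allowed by Corollary~\ref{c:gauss}. Regard $v_i$ as a resistance. Then $\ell_i(v)$ is the effective resistance across edge $i$. Suppose that it is at most $v_i/(204\Lambda)$ for every edge. By Corollary~\ref{c:gauss}, the relative position of any two given nodes is recovered with squared error of the order of their effective resistance. For known variances, this is the optimal error; see \cite{BH}.
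\end{example}

\section{Constrained and sparse recovery}\label{s:sparse}

The second choice of $Z$ in Theorem~\ref{t:main}\ref{M2} shows that the weighted noise remains sub-Gaussian, although the weights were computed from the same data. We can therefore reuse the weights in constrained and regularized problems. Fix $k>K$ and let
\[
Q(x):=\frac12\sum_{i\in I}\frac{\|A_ix-b_i\|^2}{u_i^k}.
\]

\begin{theorem}\label{t:sparse}
Let the assumptions of Theorem~\ref{t:main} hold, and let $S\ne\{x^\dagger\}$ be a closed set containing $x^\dagger$.
\begin{enumerate}
\item\label{C1} Let $\hat x$ minimize $Q$ over $S$, so that it is a Pareto solution of $\min_SF$. With a standard Gaussian vector $g\in\R^n$,
\[
\E\big[\one_\Omega\|\hat x-x^\dagger\|_{\bar M}\big]\le\frac C\gamma\,\E\sup_{x\in S\setminus\{x^\dagger\}}\frac{|\langle g,\bar M^{1/2}(x-x^\dagger)\rangle|}{\|x-x^\dagger\|_{\bar M}}.
\]
\item\label{C2} Suppose that $S$ is convex and that $x^\dagger$ has at most $s\ge1$ nonzero entries. Set
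\[
\mu:=\frac1\gamma\Big(8C_1\max_jM(u^k)_{jj}\,\log\frac{2n}\delta\Big)^{1/2},\qquad
\phi:=\min\big\{\|h\|_{\bar M}^2\mid\|h\|=1,\ \|h\|_1\le6\sqrt s\big\}.
\]
With probability at least $1-2\delta$, every $\hat x\in S$ such that
\begin{align}\label{eq:stat}
0\in\nabla Q(\hat x)+\mu\big(\partial\|\cdot\|_1(\hat x)-\partial\|\cdot\|(\hat x)\big)+N_S(\hat x)
\end{align}
satisfies $\|\hat x-x^\dagger\|\le6\mu\sqrt s/\phi$. Here $N_S$ is the normal cone to $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $h:=\hat x-x^\dagger$ and $w:=\sum_iA_i^\top\varepsilon_i/u_i^k$, so that $\nabla Q(\hat x)=M(u^k)h-w$.

\ref{C1}: From $Q(\hat x)\le Q(x^\dagger)$ and Theorem~\ref{t:main}\ref{M1}, we get $\|h\|_{\bar M}^2\le4\langle w,h\rangle$ on $\Omega$. Let $X$ be $\one_\Omega\bar M^{-1/2}w$ multiplied by an independent random sign. By Theorem~\ref{t:main}\ref{M2}, $X$ is centered and all its unit marginals have sub-Gaussian norm at most $C/\gamma$. Talagrand's comparison inequality \cite[Corollary~8.6.3]{Ver} states that
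$\E\sup_{a\in T}\langle X,a\rangle\le C\gamma^{-1}\E\sup_{a\in T}\langle g,a\rangle$
for every bounded set $T$. We take for $T$ the vectors $\pm\bar M^{1/2}(x-x^\dagger)/\|x-x^\dagger\|_{\bar M}$, $x\in S\setminus\{x^\dagger\}$.

\ref{C2}: Apply Theorem~\ref{t:main}\ref{M2} with $B$ equal to each row of $\bar M^{1/2}$. Since $\bar M_{jj}\le2M(u^k)_{jj}$ on $\Omega$, the event $\Omega\cap\{\|w\|_\infty\le\mu/2\}$ has probability at least $1-2\delta$. On this event, we take the inner product of \eqref{eq:stat} with $h$. The normal vector contributes a nonnegative term. Subgradients of $\|\cdot\|$ have norm at most one, and every $a\in\partial\|\cdot\|_1(\hat x)$ satisfies
$\langle a,h\rangle\ge\|\hat x\|_1-\|x^\dagger\|_1\ge\|h\|_1-2\sqrt s\|h\|$.
Hence
\[
\frac12\|h\|_{\bar M}^2+\frac\mu2\|h\|_1\le3\mu\sqrt s\,\|h\|.
\]
It follows that $\|h\|_1\le6\sqrt s\|h\|$, and then that $\phi\|h\|^2\le6\mu\sqrt s\|h\|$.
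\end{proof}

\begin{remark}
The proof of \ref{C2} is the usual restricted eigenvalue argument \cite{BRT}. If $6\Lambda\ell(\bar q)\le\bar q$, then $M(\bar q)/6\preceq\bar M\preceq2M(\bar q)$. For $p\ge3$, the bound is then the standard Lasso bound for the oracle weights, up to an absolute constant. Points satisfying \eqref{eq:stat} are stationary points of the multiobjective $\ell_1-\ell_2$ model in \cite[Section~5]{TDN}, after rescaling its regularization parameter. They arise as cluster points of \cite[Algorithm~1]{TDN} applied to the single objective $Q+\mu(\|\cdot\|_1-\|\cdot\|)$.
\end{remark}

\section{Lower bounds}\label{s:lower}

In this section, we examine the three features of our guarantee: the benchmark, the exceptional set $J$, and the factor $\gamma^{-2}$. The bounds apply to all estimators, with no restriction on computation.

The benchmark in Corollary~\ref{c:gauss} is optimal for every family of sensing matrices, even when $v$ is known. This is classical. Given $a\ne0$, put $\omega:=\|a\|_{M(v)^{-1}}$. The data laws for the signals $0$ and $M(v)^{-1}a/\omega$ have Kullback--Leibler divergence $1/2$, hence total variation distance at most $1/2$. For one of these signals, any given estimator of $\langle a,x^\dagger\rangle$ errs by at least $\omega/2$ with probability at least $1/4$.

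We next show that some measurements must be omitted.

\begin{proposition}\label{p:J}
Let $n=3r$, split the signal into $r$ blocks in $\R^3$, and let each block be observed directly by two sensors. For every estimator, there are $x^\dagger$ and $\sigma\in\{0,1\}^{2r}$, with one exact sensor in each block, such that with probability at least $1/3$ the error is at least $\sqrt3/2$ on at least $r/2$ blocks.
\end{proposition}
\begin{proof}
Draw $x^\dagger$ uniformly from $[-R,R]^n$. In each block, choose the exact sensor by a fair coin and give the other sensor level one. For large $R$, all observations lie in $[-R,R]^3$ with probability at least $2/3$. Given such data, the blocks of $x^\dagger$ are independent, and each equals either of its two observations with probability $1/2$. These observations are $\sqrt3$ apart. The number of blocks with error at least $\sqrt3/2$ thus stochastically dominates a binomial variable with parameters $r$ and $1/2$, which is at least $r/2$ with probability at least $1/2$. Averaging over $x^\dagger$ and $\sigma$ completes the proof.
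\end{proof}

If $\sum_{i\in J}p_i<n/2$ in this example, then more than $r/2$ blocks keep their exact sensor. On these blocks, \eqref{eq:intro} would give a total squared error of order $n/\kappa$. For small $\delta$ and large $\kappa$, this contradicts Proposition~\ref{p:J}. The bound $6\Lambda n$ is therefore optimal up to a factor $O(\Lambda)$.

For $p=2$, the factor $\gamma^{-2}$ in Theorem~\ref{t:main} is of order $\log^2(e\kappa)$. The next result shows that this order is sharp, and that for $p=1$ the loss is a power of $\kappa$. Here \eqref{eq:model} with $p_i=1$ means that $\xi_i$ is a random sign.

\begin{proposition}
Let $p_i=n\in\{1,2\}$ and $A_i=\Id$ for all $i$, and let $\kappa\ge4$. Set $\omega:=\log^2\kappa$ if $n=2$ and $\omega:=\sqrt\kappa$ if $n=1$. For all sufficiently large $m$ and every estimator $\hat x$, there are $x^\dagger$ and $\sigma\in[0,1]^m$ such that
\[
\PP\big(\|\hat x-x^\dagger\|^2\ge c\,\omega\tr M(\bar q)^{-1}\big)\ge\frac18.
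\]
\end{proposition}
\begin{proof}
Draw the noise vectors independently from a radial density $\psi^2$, and put $\mathcal I:=\int\|\nabla\psi\|^2$.

For $n=2$, write $s:=\log(\|\varepsilon\|^2/2)$. Let $\psi$ be proportional to $\sin(\pi s/\log\kappa)$ for $-\log\kappa\le s\le0$, and zero otherwise. In the variable $s$,
\[
\mathcal I=4\pi\int(\partial_s\psi)^2\,ds=\frac{4\pi^3}{\log^2\kappa}\int\psi^2\,ds,\qquad
\E\frac1{\bar q_i}\ge\frac12\E\frac1{\sigma_i^2}=\pi\int\psi^2\,ds.
\]
For $n=1$, let $\psi(\varepsilon):=\cos(\pi\varepsilon/2)$ on $[-1,1]$, and zero otherwise. Then $\mathcal I=\pi^2/4$, and integrating over $|\varepsilon|\le\kappa^{-1/2}$ gives $\E[1/\bar q_i]\ge\sqrt\kappa/2$. In both cases, $\E[1/\bar q_i]\ge c\,\omega\mathcal I$.

Choose $z$ with $\|z\|^2=1/(4m\mathcal I)$. Then $\int(\psi-\psi(\cdot-z))^2\le\|z\|^2\mathcal I=1/(4m)$. The squared Hellinger distance is subadditive over products, so the data laws for the signals $0$ and $z$ have total variation distance at most $1/2$. For one of these signals, $\|\hat x-x^\dagger\|^2\ge1/(16m\mathcal I)$ with probability at least $1/4$. By the law of large numbers, for large $m$,
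\[
\tr M(\bar q)^{-1}=\frac{n}{\sum_i1/\bar q_i}\le\frac{C}{m\omega\mathcal I}
\]
with probability at least $7/8$. Both events hold with probability at least $1/8$, and conditioning on $\sigma$ finishes the proof.
\end{proof}

In these examples, $6\Lambda\ell(\bar q)\le\bar q$ as soon as $m\ge12\Lambda\kappa$. The loss is thus not caused by large leverages.

\section{Conclusion}\label{s:conclu}

We have shown that the trade-off between sensors can be determined from the data. For jointly injective sensing matrices with at least three rows each, and independent rotation-invariant noise with a known bound, Algorithm~\ref{algo} selects a Pareto solution that attains the known-variance accuracy in every direction, up to an absolute constant and outside an event of small probability. This comparison holds at the chosen resolution and omits at most $6\Lambda n$ measurements, where $\Lambda$ is polylogarithmic. It omits none when the leverages are at most $1/(6\Lambda)$.

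Several questions remain open. We do not know whether $\Lambda$ must depend on $\kappa$, or whether rotation invariance can be weakened to independent symmetric coordinates with a common law in each sensor. It would also be valuable to obtain such a guarantee for sparse signals and deterministic sensing matrices with fewer measurements than unknowns.

\end{document}
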